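\documentclass[manuscript,nonacm]{acmart}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\DN}{\mathit{DN}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\rs}{\mathit{rs}}
\newcommand{\xs}{\mathit{xs}}
\newcommand{\sodt}{\mathit{sodt}}
\newcommand{\reps}{\mathit{reps}}
\newcommand{\thin}{\mathit{thin}}
\newcommand{\roots}{\mathit{roots}}
\newcommand{\minE}{\mathit{min}_{E}}

\begin{document}

\title{Optimal proper decision trees: A short inductive proof for arbitrary
splitting rules and recursive objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of He and Little on \emph{proper
decision trees}: an optimal tree with $K$ splitting rules is found by running a
dynamic program on each $K$-combination of rules and selecting the best result.

The original proof derives the program through a chain of tree generators,
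downward accumulations and fusion theorems. Ours consists of one observation
about the root of a proper tree and one induction. It uses no outside result,
and it yields the original bound on the running time.

The induction needs no hypothesis on how the costs of two subtrees are
combined. For monotone objectives it verifies He and Little's own recursion.
Their definition also admits non-monotone objectives, on which that recursion
can fail, and the same induction proves the theorem for these too.
\end{abstract}

\maketitle

\section{Introduction}

A decision tree sorts data by asking questions, called \emph{splitting rules}.
It is either a leaf $\DL(X)$ holding a dataset $X$, or a branch node
$\DN(u,r,v)$ with a rule $r$ and subtrees $u$ and $v$. The rule cuts the
ambient space into disjoint regions $r^{+}$ and $r^{-}$, whose points go to $u$
and to $v$, respectively. He and Little~\cite{HL} study \emph{proper} decision
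trees, in which a fixed matrix prescribes on which side of one rule, if any,
another rule may be placed.

Given a list $\rs$ of $M$ rules and a list $\xs$ of $N$ data points, let
$\Sp(K,\rs)$ be the set of proper trees with $K$ rules
(Definition~\ref{def:proper}). The optimal decision tree (ODT) problem asks for
\[
  s^{*}\in\operatorname{argmin}_{s\in\Sp(K,\rs)}E(s),
\]
where the real-valued objective, or \emph{cost}, has the recursive form
\begin{equation}\label{eq:E}
  E(\DL(X))=f(X),\qquad E(\DN(u,r,v))=g\bigl(E(u),E(v)\bigr).
\end{equation}
He and Little require $g(a,b)\geq\max(a,b)$. We allow arbitrary $f$ and
$g$.\footnote{Their formula first intersects the leaves of each subtree with
that subtree's side of $r$. (It prints $r^{+}$ twice; their proof uses $r^{+}$
and $r^{-}$.) On proper trees these intersections change nothing.}
Their main result is the following.

\begin{theorem}[Simplified optimal decision tree problem]\label{thm:main}
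Let $\mathit{genDTKs}(K,\rs)$ be the program enumerating $\Sp(K,\rs)$. For every
objective of the form~\eqref{eq:E}, there is a dynamic programming (DP)
algorithm $\sodt$ with
\begin{equation}\label{eq:main}
  \minE\bigl(\mathit{concatMapL}(\sodt,\mathit{kcombs}(K,\rs))\bigr)
  \subseteq\minE\bigl(\mathit{genDTKs}(K,\rs)\bigr).
\end{equation}
\end{theorem}

In this statement $\mathit{kcombs}$ lists the $K$-element subsets of $\rs$,
$\mathit{concatMapL}$ joins the lists that $\sodt$ returns on them, and $\minE$
picks the first cheapest tree of a list. As in~\cite{HL}, the inclusion says
that the tree on the left is an optimal solution of the problem on the right.
If there is no proper tree, both lists are empty.

Our proof differs from the original in its starting point. He and Little
generate bare tree shapes, fill in the leaves by a second computation, and then
fuse the two computations with each other and with $\minE$. We define proper
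trees over an \emph{arbitrary} set of rules and an \emph{arbitrary} dataset. The
subtrees of a proper tree are then proper trees for smaller instances, with
their leaves already correct, and nothing has to be filled in or fused.

Section~2 reviews earlier work. The proof then has two parts:
\begin{enumerate}
\item Section~3 describes a proper tree in terms of its root
(Lemma~\ref{lem:root}).
\item Subsection~\ref{sec:dp} shows by induction that every proper tree is
matched in cost by a tree that the algorithm retains (Theorem~\ref{thm:reps}).
\end{enumerate}
The rest of Section~4 treats running time, ties and non-monotone objectives, and
is not needed for Theorem~\ref{thm:main}. Section~5 compares the two proofs.

\section{Related studies and the role of monotonicity}

\subsection*{Related studies}

Constructing optimal decision trees is NP-hard in general~\cite{HR}. Exact
combinatorial algorithms usually try every root and solve the two sides
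separately. This is Bellman's principle of optimality~\cite{Bellman}, as used
for binary search trees by Knuth~\cite{Knuth} and for classification trees by
Nijssen and Fromont~\cite{NF}. Demirovi\'c and Stuckey~\cite{DS} retain a Pareto
front for each subproblem. Van der Linden, de Weerdt and Demirovi\'c~\cite{LWD}
characterize the tasks for which such a recursion is exact, for depth-bounded
trees over binary features.

The closest work to ours is the original proof~\cite{HL}, which builds on the
downward accumulations of Gibbons~\cite{Gibbons}. He~\cite{He1} extends this
style of derivation to further formulations of the ODT problem. In~\cite{He2} he
takes over the decomposition~\eqref{eq:main} and solves each combination with an
exhaustive generator suited to parallel hardware.

The ingredients of our argument are classical. Replacing subtrees by equally
good ones is the usual justification of Bellman's principle. Discarding a
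candidate when a retained one can stand in for it is the \emph{thinning} of Bird
and de Moor~\cite{BdM}, which appears in~\cite{HL} as an optional speed-up. The
test for admissible roots and the recursion that keeps one tree per subproblem
are He and Little's. Our contribution is to show that these elementary ideas
prove the whole theorem without the intervening program calculus.

\subsection*{The role of monotonicity}

Keeping only a cheapest solution of each subproblem is justified by
monotonicity~\cite{KH}. The derivation in~\cite{HL} uses monotonicity of $g$,
but this does not follow from the stated hypothesis $g(a,b)\geq\max(a,b)$, and
Subsection~\ref{sec:example} shows that the recursion can then return a
suboptimal tree. We avoid the difficulty by noting that \emph{every} function
preserves equality. It is therefore always safe to keep one tree of each cost.

\section{Background}

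Throughout, $A$ is a subset of the rules, listed in the order of $\rs$, and $X$
is a dataset. The \emph{ancestry relation matrix}, written $\boldsymbol{K}$
in~\cite{HL}, has an entry $\sigma(r,q)\in\{+1,0,-1\}$ for each ordered pair of
rules. We assume only that $\sigma(r,r)=0$.

\subsection{Proper decision trees and their roots}

\begin{definition}[Proper decision trees]\label{def:proper}
The set $\T(A,X)$ consists of the trees with the following properties.
\begin{itemize}
\item[(P1)] The branch nodes carry the rules of $A$, each exactly once.
\item[(P2)] If $q$ occurs in the left subtree of $r$, then $\sigma(r,q)=+1$. If
it occurs in the right subtree, then $\sigma(r,q)=-1$.
\item[(P3)] Each leaf holds the points of $X$ that lie in $r^{+}$ whenever the
path to that leaf turns left at $r$, and in $r^{-}$ whenever it turns right
at $r$.
\end{itemize}
The search space $\Sp(K,\rs)$ is the union of the sets $\T(A,\xs)$ over all
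$K$-element subsets $A$ of $\rs$.
\end{definition}

This restates the axioms of~\cite{HL}. Axiom~1 supplies one rule per node and
the regions $r^{\pm}$, and Axiom~2 is (P3). Axioms~3 and~4 say that one
single-valued matrix governs all descendants of a node, which is (P2).

For $r\in A$, write
\[
  A_r^{\pm}=\{q\in A\mid\sigma(r,q)=\pm1\},\qquad X_r^{\pm}=X\cap r^{\pm},
\]
and let $\roots(A)$ list the rules $r\in A$ for which
$A_r^{+}\cup A_r^{-}=A\setminus\{r\}$.

\begin{lemma}[Root decomposition]\label{lem:root}
We have $\T(\emptyset,X)=\{\DL(X)\}$ and, for $A\neq\emptyset$,
\[
  \T(A,X)=\bigl\{\DN(u,r,v)\mid r\in\roots(A),\
  u\in\T(A_r^{+},X_r^{+}),\ v\in\T(A_r^{-},X_r^{-})\bigr\}.
\]
\end{lemma}

\begin{proof}
By (P1), a tree in $\T(A,X)$ is a leaf exactly when $A$ is empty, and (P3) then
says that it holds $X$. Now consider $\DN(u,r,v)$. Property (P1), together with
(P2) at the root, says exactly that $r\in\roots(A)$ and that $u$ and $v$ satisfy
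(P1) for $A_r^{+}$ and $A_r^{-}$. The other instances of (P2) are (P2) for $u$
and $v$. Paths into $u$ turn left at $r$ and paths into $v$ turn right, so (P3)
for the whole tree is (P3) for $u$ over $X_r^{+}$ and for $v$ over $X_r^{-}$.
\end{proof}

\subsection{The search space as a program}\label{sec:programs}

He and Little give two programs for $\mathit{genDTKs}$. To confirm that we solve
the same problem, we check that both enumerate $\Sp(K,\rs)$.

The first lists the $K$-permutations of rules that are level-order traversals of
proper trees. Each such permutation names just one tree: its first entry is the
root $r$, its subsequences in $A_r^{+}$ and $A_r^{-}$ are the traversals of the
two subtrees, and these determine the subtrees by induction. In particular,
$|\T(A,X)|\leq|A|!$.

The second concatenates the lists $\mathit{genDTs}(A,\xs)$ over all combinations
$A$. Here $\mathit{genDTs}(\emptyset,X)=[\DL(X)]$, and otherwise
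\[
\begin{aligned}
  \mathit{genDTs}(A,X)=\bigl[\,&\DN(u\cap r^{+},\,r,\,v\cap r^{-})\mid
  r\leftarrow\roots(A),\\
  &u\leftarrow\mathit{genDTs}(A_r^{+},X),\
  v\leftarrow\mathit{genDTs}(A_r^{-},X)\,\bigr],
\end{aligned}
\]
where $u\cap Y$ intersects every leaf of $u$ with $Y$. By (P3), this operation
maps $\T(B,X)$ bijectively onto $\T(B,X\cap Y)$ for any set of rules $B$. So
$\mathit{genDTs}(A,X)$ lists $\T(A,X)$, by Lemma~\ref{lem:root} and induction.

\section{A generic dynamic programming algorithm and its correctness}

\subsection{The recursion and the proof of the main theorem}\label{sec:dp}

The algorithm shortens lists of trees with a function $\thin$, which maps the
empty list to itself. It runs in one of two modes, each with its own meaning of
the symbol $\preceq$.
\begin{itemize}
\item \emph{General mode}, for any $g$: $\thin$ keeps the first tree of each
cost, and $\preceq$ means $=$.
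\item \emph{Monotone mode}, for $g$ nondecreasing in both arguments: $\thin$
keeps only the first cheapest tree, and $\preceq$ means $\leq$.
\end{itemize}
In both modes $g$ preserves $\preceq$, and for every tree $t$ in a list $L$,
the sublist $\thin(L)$ contains a tree $s$ with $E(s)\preceq E(t)$.

\begin{definition}[The dynamic program]
Define the list of \emph{representatives} by $\reps(\emptyset,X)=[\DL(X)]$ and,
for $A\neq\emptyset$,
\begin{equation}\label{eq:dp}
\begin{aligned}
  \reps(A,X)=\thin\bigl[\,&\DN(u,r,v)\mid r\leftarrow\roots(A),\\
  &u\leftarrow\reps(A_r^{+},X_r^{+}),\
  v\leftarrow\reps(A_r^{-},X_r^{-})\,\bigr].
\end{aligned}
\end{equation}
We call the trees inside the brackets \emph{candidates}. Let
$\sodt(A)=[\minE(\reps(A,\xs))]$, or $[\,]$ if $\reps(A,\xs)$ is empty.
\end{definition}

The recursion terminates because $r\notin A_r^{\pm}$. In monotone mode every
call returns at most one tree, and $\sodt$ is He and Little's algorithm, with
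the empty list marking a set of rules that admits no proper tree.

\begin{theorem}[Representatives]\label{thm:reps}
Every tree in $\reps(A,X)$ belongs to $\T(A,X)$. For every $t\in\T(A,X)$, some
$s$ in $\reps(A,X)$ satisfies $E(s)\preceq E(t)$.
\end{theorem}

\begin{proof}
We use induction on $|A|$, for all $X$ at once. If $A$ is empty, the only tree
on either side is $\DL(X)$. Otherwise, every candidate lies in $\T(A,X)$ by the
induction hypothesis and Lemma~\ref{lem:root}, which gives the first claim.

Let $t=\DN(u,r,v)\in\T(A,X)$. By Lemma~\ref{lem:root}, $r\in\roots(A)$ and the
induction hypothesis applies to $u$ and $v$. It provides $u'$ in
$\reps(A_r^{+},X_r^{+})$ and $v'$ in $\reps(A_r^{-},X_r^{-})$ with
$E(u')\preceq E(u)$ and $E(v')\preceq E(v)$. Then $\DN(u',r,v')$ is a candidate,
so $\thin$ retains a tree $s$ with
\[
  E(s)\preceq g\bigl(E(u'),E(v')\bigr)\preceq g\bigl(E(u),E(v)\bigr)=E(t).
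  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:reps}, the list on the left of~\eqref{eq:main} contains only
members of $\Sp(K,\rs)$. Each $t\in\Sp(K,\rs)$ lies in $\T(A,\xs)$ for some
combination $A$, and by the same theorem $\sodt(A)$ contributes a tree of cost
at most $E(t)$. Hence the list is nonempty whenever $\Sp(K,\rs)$ is, and its
cheapest member is optimal in $\Sp(K,\rs)$.
\end{proof}

\subsection{Complexity of the algorithm}

Let $1\leq K\leq M$ and $N\geq1$. We charge $O(N)$ for splitting a dataset or
evaluating $f$, and $O(1)$ for evaluating $\sigma$ or $g$ or comparing two
costs. Trees share their subtrees and store their costs, and the two recursive
calls in~\eqref{eq:dp} are made once per root.

\begin{proposition}
The left side of~\eqref{eq:main} is computed in time $O(M^{K}N)$ in monotone
mode and $O(M^{K}(N+K!))$ in general mode.
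\end{proposition}

\begin{proof}
Fix a combination. A \emph{trial} is the examination of one rule $r$ as a
possible root in one recursive call. Name it by the word $r_1\cdots r_j\,r$,
where $r_1,\ldots,r_j$ are the roots chosen on the way to that call. The letters
are distinct, and the word determines the trial, because the side taken at $r_h$
is $\sigma(r_h,r)$. So for $0\leq i<K$, at most $K!/i!$ trials have a word of
length $K-i$, and each of them involves at most $i$ rules besides $r$.

In monotone mode such a trial builds at most one candidate and costs $O(N+i)$,
including any leaves that it creates. The total is
$\sum_i(K!/i!)\,O(N+i)=O(K!\,N)$. In general mode the trial builds at most
$|A_r^{+}|!\,|A_r^{-}|!\leq i!$ candidates, and $\thin$ compares each with at
most $(i+1)!$ others. This adds $O(K!\sum_{i<K}(i+1)!)=O((K!)^{2})$. Finally,
there are $\binom{M}{K}\leq M^{K}/K!$ combinations.
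\end{proof}

Both modes therefore meet the bound $O(K!\,M^{K}N)$ of~\cite{HL}, which becomes
$O(K!\,M^{K})$ when operations on data have unit cost. The sharper bound for
monotone mode is already implicit in their calculation.

\subsection{Selecting the first optimal tree}

The inclusion~\eqref{eq:main} allows its two sides to break ties differently.
In general mode they need not. He and Little leave the order of their
permutation generator open, so we compare with their second program, whose order
is explicit.

\begin{proposition}
In general mode, with the second program of Subsection~\ref{sec:programs} as
$\mathit{genDTKs}$, the two sides of~\eqref{eq:main} are the same tree.
\end{proposition}

\begin{proof}
Both $\mathit{genDTs}$ and~\eqref{eq:dp} order trees by root, then recursively
by left subtree, then by right subtree. So the list on the left
of~\eqref{eq:main} is a sublist of the one on the right. Let $t$ be the first
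optimal tree on the right. Every subtree of $t$ is the first tree of its cost in
its own set $\T(A,X)$, since substituting an earlier one would give an earlier
optimal tree. Working up from the leaves, every subtree of $t$ therefore
survives $\thin$. Being the first optimal tree, $t$ is then selected by $\sodt$
and by the outer $\minE$.
\end{proof}

\subsection{Applicability of the one-tree recursion}\label{sec:example}

The hypothesis $g(a,b)\geq\max(a,b)$ does not justify keeping only one tree per
subproblem. Take $\xs=[1,2,3,4]$ on the real line and $K=3$, with rules
$r_1,r_2,r_3$ given by $r_i^{+}=\{x\mid x\leq i\}$ and
$\sigma(r_i,r_j)=\operatorname{sign}(i-j)$. The proper trees are the five binary
search trees on these rules. Let $f=1$, and let $g(a,b)=2|a|+3|b|$ with the
single exception $g(17,1)=17$. The hypothesis holds for all $a$ and $b$.

A subtree with one rule costs $5$, and a subtree with two rules costs
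$g(5,1)=13$ or $g(1,5)=17$. The five trees thus cost
\[
  g(1,13)=41,\quad g(1,17)=53,\quad g(5,5)=25,\quad g(13,1)=29,\quad
  g(17,1)=17.
\]
The one-tree recursion discards the two-rule subtrees of cost $17$ and returns a
tree of cost $25$. General mode keeps them and finds the optimum, $17$.

\section{Discussion and conclusions}

We have proved He and Little's theorem from Lemma~\ref{lem:root} and
Theorem~\ref{thm:reps}. The lemma takes the place of their partial generator and
its exhaustiveness proof, their path datatype and path reduction, their theorem
on downward accumulation, and their fusion theorem for the complete generator.
The induction takes the place of their relational minimizer and its fusion with
the generator. Their two factorization theorems reduce to the fact that every
proper tree uses some set of $K$ rules. Permutations play no part in the proof
of optimality.

The argument covers every objective of the form~\eqref{eq:E}. For the usual
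additive objectives, such as the number of misclassifications, one tree per
subproblem suffices. For a non-monotone objective, the saving over exhaustive
search depends on how often subtrees have equal costs, and nothing is discarded
if all costs differ. It would be useful to identify non-monotone objectives of
practical interest for which the lists of representatives stay short.

\end{document}
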